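# Minimax Error Bounds of Imitating Environments with Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned simulator must be accurate for policies that did not generate its training data. Xu, Li and Yu showed that a simulator matching the transition occupancy of a policy up to Jensen–Shannon divergence $\epsilon$ evaluates that policy within $O(H\sqrt\epsilon)$, where $H$ is the horizon. Their bound for one-step fitting is $O(H^2\sqrt\epsilon)$. We determine how much of this advantage remains when the learner must also explore. Suppose that the environment has coverability $C$, and that a finite class $\mathcal M$ contains a model whose length-$k$ trajectory segments are $\epsilon$-close to the real ones under every Markov policy. We prove that the minimax value gap after $n$ episodes is

$$\min\Big\{H,\ \ H^2\sqrt{C\epsilon/k}+H^{3/2}\sqrt{C\log|\mathcal M|/n}\Big\},$$

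up to a factor $O(\log^{3/2}n)$, provided that $H$ and $\log|\mathcal M|$ exceed a constant multiple of $\log n$. Occupancy matching ($k=1$) therefore has the same quadratic horizon dependence as one-step fitting, whatever the algorithm. Matching whole trajectories lowers the exponent to $3/2$ and no further. One reward-free algorithm attains the upper bound for all $k$ and $\epsilon$, without extra logarithmic factors.

## 1 Introduction

Model-based reinforcement learning (MBRL) fits a transition model and then optimizes a policy inside it. The model class rarely contains the real environment. A central question is how much this *model-bias* is amplified over a long horizon.

Xu, Li and Yu [1] studied the question by treating the transition model as an agent to be imitated. For behavioral cloning (BC) of one-step transitions, their evaluation error bound is quadratic in the horizon. For generative adversarial imitation learning (GAIL) [2], its model-bias term is linear. The linear term concerns the data-collecting policy. Other policies incur a further term that does not vanish even for a perfect model. They left the combination with policy optimization as future work.

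We study that combination under assumptions favorable to it. The class contains a model that fools the optimal discriminator under *every* Markov policy, so planning in that model would give a gap of $O(H\sqrt\epsilon)$. The learner chooses its own policies and has unlimited computation. The environment has bounded coverability [9], which makes exploration tractable when $\epsilon=0$. What remains is to find a good model.

We give upper and lower bounds for this problem that match, up to a power of $\log n$, in all parameters (Theorems 1 and 2). The table shows their model-bias terms.

| The best model matches | Gap if that model is known | Minimax gap with exploration |
|---|---|---|
| transition occupancies | $O(H\sqrt\epsilon)$ | $\tilde\Theta(H^2\sqrt{C\epsilon})$ |
| segments of length $k$ | $O(H\sqrt\epsilon)$ | $\tilde\Theta(H^2\sqrt{C\epsilon/k})$ |
| whole trajectories | $O(H\sqrt\epsilon)$ | $\tilde\Theta(H^{3/2}\sqrt{C\epsilon})$ |

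Errors can thus compound even when the best model's errors do not, because small errors can hide *which* model is best. Recovering the linear bound from occupancy matching takes $\exp(\Omega(H^{2/3}))$ episodes in the worst case.

## 2 Background

### 2.1 Markov Decision Process

We use episodes of $H$ steps, so $H$ plays the role of $1/(1-\gamma)$ in [1]. The state space consists of disjoint finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, and the action space is finite. The initial distribution $d_0$ and the reward $r(s,a)\in[0,1]$ are known. A *model* $M$ is a transition kernel from each layer to the next. The real environment is $M^*$. We write $z=(s,a)$.

Policies may be randomized and history-dependent unless called Markov. A trajectory $\tau=(z_1,\dots,z_H,s_{H+1})$ has probability

$$P^M_\pi(\tau)=\pi(\tau)M(\tau),\qquad M(\tau)=d_0(s_1)\prod_{h=1}^H M(s_{h+1}|z_h),$$

where $\pi(\tau)$ does not depend on $M$. Let $V^M_\pi$ be the expected total reward, and let $\rho^M_\pi(z)$ be the probability of visiting $z$. The *coverability* of $M$ is

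$$C(M)=\frac1H\sum_z\max_\pi\rho^M_\pi(z)\ \ge 1 .$$

The coefficient of [9] takes the maximum over layers in place of the average. Our results hold for both versions.

Let $D_{\rm H}(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. Its square root is a metric. We use the standard inequalities

$$D_{\rm TV}^2\le2D_{\rm H},\qquad D_{\rm H}\le 2D_{\rm JS},\qquad D_{\rm JS}\le D_{\rm TV},\qquad 2D_{\rm H}\le D_{\rm KL}.$$

For two models, define

$$\Delta_\pi(M,M')=D_{\rm H}(P^M_\pi,P^{M'}_\pi),\qquad \mathrm{TV}(M,M')=\sup_\pi D_{\rm TV}(P^M_\pi,P^{M'}_\pi).$$

By the factorization above, $\Delta_\pi$ is linear under mixtures of policies.

### 2.2 Imitating Environments

Cut an episode into $\lceil H/k\rceil$ consecutive segments of $k$ transitions, the last possibly shorter. Let $\mu^M_{\pi,j}$ be the law of segment $j$, including its first and last states.

**Definition 1 (Model-bias).** For $1\le k\le H$, let

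$$\epsilon_k(M)=\sup_{\pi\text{ Markov}}\ \frac1{\lceil H/k\rceil}\sum_j D_{\rm JS}\big(\mu^M_{\pi,j},\mu^{M^*}_{\pi,j}\big).$$

This is the loss against an optimal discriminator that sees a random segment, under the worst policy. For $k=1$, it is the objective of [1, Theorem 3], maximized over policies. Summing over segments gives $|V^M_\pi-V^{M^*}_\pi|=O(H\sqrt{\epsilon_k(M)})$ for every Markov $\pi$. The corresponding BC loss is

$$\epsilon_{\rm BC}(M)=\sup_\pi\frac1H\sum_z\rho^{M^*}_\pi(z)\,D_{\rm KL}\big(M^*(\cdot|z),M(\cdot|z)\big).$$

A *learner* is given a finite class $\mathcal M$ and a bound $C\ge C(M^*)$. It runs $n$ adaptively chosen policies in $M^*$, one episode each, and returns a policy $\hat\pi$. Its *value gap* is $\max_\pi V^{M^*}_\pi-\mathbb E\,V^{M^*}_{\hat\pi}$. We do not assume $M^*\in\mathcal M$. Throughout, $c$ and $c'$ denote positive universal constants.

## 3 Related Work

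One-step model errors are the basis of the agnostic guarantee of Ross and Bagnell [3], which assumes access to an exploration distribution. Jiang [4] discusses how model losses relate to compounding. Occupancy matching for models appears in [1, 5], and minimax losses for offline data appear in [6]. Dann, Mansour and Mohri [7] seek a simulator with small value error under every policy. They bound value errors by one-step losses, along a sequence of policies or under a covering data distribution, and they propose active data selection. Our lower bound limits every method for their objective, including active ones.

For exploration, the closest positive results assume realizability. Amortila, Foster and Krishnamurthy [10] give reward-free model-based algorithms under coverability. Wang et al. [11] obtain nearly horizon-free bounds under an eluder condition. Without exploration, trajectory-level Hellinger analyses of imitation are given in [12, 13], including under misspecification. To our knowledge, the minimax price of model-bias under coverability was not known for any $k$.

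Our algorithm follows the estimation-to-decisions scheme of Foster et al. [8]. It draws on robust pairwise tests [14, 15], metric medians [16], Hellinger subadditivity [17], the Hellinger process [18], and last-exit decompositions [19]. The main new steps are Lemmas 3 and 4.

For lower bounds, exponential costs of misspecified value functions are shown in [20, 21], without a coverability restriction. Hiding latent states in a random partition of the observations is a device from [22, 23]. We combine it with a hashing construction that keeps coverability and model-bias small at the same time.

## 4 Upper Bounds on Imitating Environments

### 4.1 Estimating the Environment

We first convert each notion of bias into the quantity $\eta(M)=\sup_\pi\Delta_\pi(M,M^*)$.

**Lemma 1.** *For every model $M$ and every $k$, we have $\eta(M)\le4H\epsilon_k(M)/k$ and $\eta(M)\le H\epsilon_{\rm BC}(M)/2$.*

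Maximum likelihood is unsuitable here, since the best model may give zero probability to a real trajectory. We instead let the models compete through their pairwise optimal discriminators,

$$X_{M,M'}(\tau)=\frac{M(\tau)-M'(\tau)}{M(\tau)+M'(\tau)}\in[-1,1],\qquad 0/0:=0.$$

Let $\nu_1$ be uniform on $\mathcal M$. After observing $\tau_t\sim P^{M^*}_{\pi_t}$, set

$$\nu_{t+1}(M)=\nu_t(M)\Big(1+\tfrac1{16}\,\mathbb E_{M'\sim\nu_t}X_{M,M'}(\tau_t)\Big).\tag{1}$$

Since $X$ is antisymmetric, $\nu_{t+1}$ is again a probability distribution.

**Lemma 2.** *For any adaptively chosen policies and any $M^\circ\in\mathcal M$,*

$$\mathbb E\sum_{t=1}^n\mathbb E_{M\sim\nu_t}\Delta_{\pi_t}(M^\circ,M)\le64\log|\mathcal M|+41\,n\,\eta(M^\circ).$$

Exploration needs a single Markov model that represents $\nu_t$. Averaging the kernels fails, because a wrong model of weight $1/H$ can then spoil a constant fraction of rollouts. We use a median.

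For each $z$, consider closed Hellinger balls centered at points of $\{M(\cdot|z):M\in\mathcal M\}$. Choose a smallest one that has $\nu$-mass greater than $1/2$, and let $N_\nu(\cdot|z)$ be its center.

**Lemma 3 (Median model).** *For every distribution $\nu$ on $\mathcal M$, every $M^\circ\in\mathcal M$ and every policy $\pi$,*

$$\Delta_\pi(M^\circ,N_\nu)\le2880\,\mathbb E_{M\sim\nu}\Delta_\pi(M^\circ,M).$$

Lemmas 1–3 are proved in Appendix B.1.

### 4.2 Exploring the Environment

The next lemma provides one policy that tests a given model against all coverable environments. The model itself need not be coverable.

**Lemma 4 (Testing policy).** *For every model $N$ and every $C\ge1$, there is a mixture $\bar\pi$ of deterministic Markov policies such that every $M$ with $C(M)\le C$ satisfies*

$$\mathrm{TV}(N,M)^2\le1444\,CH\,\Delta_{\bar\pi}(N,M).$$

The proof is in Appendix B.2. A layer-by-layer change of measure gives $CH^2$ in place of $CH$. The loss arises because a trajectory containing $H$ errors contributes no more to $\Delta$ than a trajectory containing one. We avoid it by rewarding the exploring policy only for the *last* error that it can expose.

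**Algorithm 1.** For $t=1,\dots,n$:

1. Form the median model $N_t=N_{\nu_t}$.
2. Run the policy $\pi_t$ that Lemma 4 gives for $N_t$.
3. Update the weights by (1).

Return $\hat M=N_t$ for a uniformly random $t$, together with an optimal policy $\hat\pi$ of $\hat M$.

**Theorem 1.** *If $C(M^*)\le C$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{TV}(\hat M,M^*)\le c\sqrt{CH\Big(\min_{M\in\mathcal M}\eta(M)+\frac{\log|\mathcal M|}n\Big)}.$$

*Consequently, both $\mathbb E\sup_{\pi,r}|V^{\hat M}_\pi-V^{M^*}_\pi|$ and the value gap are at most*

$$c'\min_{M\in\mathcal M}\ \min_{1\le k\le H}\left(H^2\sqrt{\frac{C\epsilon_k(M)}k}+H^{3/2}\sqrt{\frac{C\log|\mathcal M|}n}\right).$$

*The same bound holds with $\epsilon_{\rm BC}(M)$ in place of $\epsilon_k(M)/k$.*

The proof is in Appendix B.3. The algorithm collects data without knowing $r$, $k$ or the bias. If the output must lie in $\mathcal M$, projecting $\hat M$ onto $\mathcal M$ in $\mathrm{TV}$ changes only the constant.

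Longer segments improve the bound when $\epsilon_k$ grows more slowly than $k$. For example, suppose that a model is arbitrarily wrong on an $\epsilon$-fraction of episodes under each policy, and exact on the rest. Then $\epsilon_H\le\epsilon$, and the bias term is $H^{3/2}\sqrt{C\epsilon}$.

The same tools give a setting in which the linear bound of [1] extends to all policies.

**Corollary 1.** *Suppose that the data come from a policy $\pi_D$ with $\rho^{M^*}_\pi\le C\rho^{M^*}_{\pi_D}$ for every $\pi$. Run (1) with $\pi_t=\pi_D$, and draw $\hat M\sim\nu_t$ for a uniformly random $t$. Then*

$$\mathbb E\sup_{\pi,r}|V^{\hat M}_\pi-V^{M^*}_\pi|\le cH\sqrt{C\Big(\min_{M\in\mathcal M}\epsilon_H(M)+\frac{\log|\mathcal M|}n\Big)}.$$

This uses both trajectory-level accuracy and a covering policy. We next show that coverability alone cannot give such a bound.

## 5 Lower Bounds on Imitating Environments

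**Theorem 2.** *Let $n\ge1$ and $L=\lceil\log_2(8n+8)\rceil$. Suppose that $H\ge2L+4$, $d\ge L$, $C\ge10$, $1\le k\le H$ and $\epsilon\ge0$. There is a problem with two actions, a known reward and $|\mathcal M|\le2^d$ for which the following holds. For every learner, some $M^*$ with $C(M^*)\le C$ and $\min_{M\in\mathcal M}\epsilon_k(M)\le\epsilon$ forces a value gap of at least*

$$c\,\min\left\{H,\ \frac1{L^{3/2}}\left(H^2\sqrt{\frac{C\epsilon}k}+H^{3/2}\sqrt{\frac{Cd}n}\right)\right\}.$$

The proof is in Appendix C. In the hard environment, the agent has about $H/L$ chances to enter a lock, each with probability $\alpha$. It wins by playing a secret word of length $L$.

Recording the played word in the state would make coverability exponential in $L$. The state therefore records only a random hash of the word, with range about $C/\alpha$. The best model is essentially correct except at hash collisions, which occur at rate about $\alpha^2/C$ per step. The real environment uses this small discrepancy to conceal the secret. Up to powers of $L$, a bias of $k\alpha^2/C$ thus hides a value of $H^2\alpha$.

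Theorems 1 and 2 give the minimax rate stated in the abstract. They have three further consequences.

**Occupancy matching.** At $k=1$, the lower bound matches the BC bound of Theorem 1 up to $L^{3/2}$. Take $C=10$, $A\ge1$ and sufficiently small $\epsilon>0$. Guaranteeing a gap of $AH\sqrt\epsilon$ then requires $L=\Omega((H/A)^{2/3})$, even when $\log_2|\mathcal M|\le H$.

**Value accuracy.** In the hard instances, the best model can be made to predict the value of every policy to arbitrary precision. The objective of [7] can therefore have an optimum arbitrarily close to zero while the lower bound persists.

**Realizable classes.** At $\epsilon=0$, the minimax gap is $\tilde\Theta(\min\{H,H^{3/2}\sqrt{Cd/n}\})$ in the stated range. This holds both for a known reward and for reward-free learning.

## 6 Conclusion

We determined how exploration amplifies model-bias under coverability. For occupancy matching, the linear horizon dependence available for a fixed policy becomes quadratic for every learner. Accuracy on segments of length $k$ saves a factor $\sqrt k$, and one algorithm obtains this saving for all $k$.

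The bounds differ by a factor $O(\log^{3/2}n)$, and we have not determined the exact dependence on $\log n$. Algorithm 1 enumerates the model class and solves a large game in each episode. Whether an oracle-efficient method attains the same rate remains open.

## Appendix A. Analysis of Trajectory Errors

The first lemma is a quantitative comparison with the Hellinger process [18]. We include a proof.

**Lemma 5.** *For models $M,M'$, let $\kappa(z)=D_{\rm H}(M(\cdot|z),M'(\cdot|z))$ and $\Lambda=\sum_h\kappa(z_h)$. For every policy $\pi$,*

$$\tfrac1{10}\,\mathbb E^M_\pi\min(1,\Lambda)\le\Delta_\pi(M,M')\le36\,\mathbb E^M_\pi\min(1,\Lambda).$$

*Proof.* Write $P=P^M_\pi$, $Q=P^{M'}_\pi$ and $\Delta=D_{\rm H}(P,Q)$. All expectations are under $P$. Define

$$Y_h=\prod_{i\le h}\sqrt{\frac{M'(s_{i+1}|z_i)}{M(s_{i+1}|z_i)}},\qquad Y_0=1,\qquad Y^*=\max_hY_h.$$

Given the history through $z_h$, the mean of $Y_h$ is $Y_{h-1}(1-\kappa(z_h))$. Since $\mathbb EY_H=1-\Delta$,

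$$\Delta=\mathbb E\sum_hY_{h-1}\kappa(z_h).\tag{2}$$

Every event $F$ satisfies $(\sqrt{P(F)}-\sqrt{Q(F)})^2\le2\Delta$. Let $F$ be the event generated by the $P$-positive prefixes at which $Y$ first falls below $1/2$. Then $Q(F)\le P(F)/4$, so $P(F)\le8\Delta$. Outside $F$, we have $\Lambda\le2\sum_hY_{h-1}\kappa(z_h)$. With (2), this proves the left inequality.

For $y>1$, the same argument at the first passage above $y$ gives $P(Y^*>y)\le2\Delta/(y-1)^2$. Integrating yields $\mathbb E(Y^*-9)_+\le\Delta/4$. Let

$$\sigma=\min\{h:\kappa(z_1)+\dots+\kappa(z_h)>1\},\tag{3}$$

with $\sigma=\infty$ if there is no such $h$. The terms of (2) with $h<\sigma$ sum to at most $Y^*\min(1,\Lambda)$. On $\{\sigma\le H\}$, the remaining terms have conditional mean at most $Y_{\sigma-1}$, given the history through $z_\sigma$. On this event $\min(1,\Lambda)=1$. Hence

$$\Delta\le2\,\mathbb E[Y^*\min(1,\Lambda)]\le18\,\mathbb E\min(1,\Lambda)+\Delta/2.\qquad\blacksquare$$

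**Lemma 6 (Last-exit reward).** *Let $N$ be a model, let $b(z,s')\in[0,1]$, and put*

$$U=\sup_\pi\mathbb E^N_\pi\Big[1-\prod_h\big(1-b(z_h,s_{h+1})\big)\Big].$$

*There is a function $g$ with $0\le g(z)\le\sum_{s'}N(s'|z)b(z,s')$ such that:*

1. *Some deterministic Markov policy satisfies $\mathbb E^N_\pi\sum_hg(z_h)=U$.*
2. *Under any policy in $N$, given the history through $z_h$, the mean of $\sum_{i\ge h}g(z_i)$ is at most $1$.*

*Proof.* Set $u=0$ on $\mathcal S_{H+1}$, and define

$$u(s)=\max_a\sum_{s'}N(s'|s,a)\big[b(s,a,s')+(1-b(s,a,s'))u(s')\big].$$

Backward induction gives $0\le u\le1$ and $U=\mathbb E_{s\sim d_0}u(s)$. Put

$$g(z)=\sum_{s'}N(s'|z)\,b(z,s')\,(1-u(s')).$$

The recursion becomes $u(s)=\max_a[g(s,a)+\sum_{s'}N(s'|s,a)u(s')]$. Thus $u$ is the optimal value function of the reward $g$ in $N$. Both claims follow. $\blacksquare$

## Appendix B. Analysis of the Upper Bounds

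### B.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The BC bound follows from the chain rule for KL divergence and $2D_{\rm H}\le D_{\rm KL}$.

For the other bound, backward induction shows that a deterministic Markov policy minimizes $\sum_\tau\pi(\tau)\sqrt{M(\tau)M^*(\tau)}$. This policy attains $\eta(M)$. Let $P,Q$ be its trajectory laws in the two models. We follow the subadditivity argument of [17].

Let $\delta_j(s)$ be the squared Hellinger distance between the two laws of segment $j$ started at $s$. Let $w(s)$ be the sum of $\sqrt{PQ}$ over prefixes ending at $s$. By Cauchy–Schwarz, $w(s)\le\sqrt{P(s)Q(s)}$. Appending segment $j$ increases the squared Hellinger distance of the prefix laws by

$$\sum_sw(s)\delta_j(s)\le\sum_s\sqrt{P(s)Q(s)}\,\delta_j(s)\le1-\sum_s\sqrt{P(s)Q(s)}\,(1-\delta_j(s)).$$

The last expression equals $D_{\rm H}(\mu^M_{\pi,j},\mu^{M^*}_{\pi,j})$. Summing over $j$ gives $\eta(M)\le2\lceil H/k\rceil\epsilon_k(M)\le4H\epsilon_k(M)/k$. $\blacksquare$

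*Proof of Lemma 2.* Fix episode $t$ and its past. Let $P,Q,R$ be the trajectory laws of $\pi_t$ in $M^\circ,M,M^*$, respectively. Put $X=X_{M^\circ,M}$, $\eta=\eta(M^\circ)$ and

$$\chi=\sum\frac{(P-Q)^2}{P+Q}\ \ge\ 2\Delta_{\pi_t}(M^\circ,M).$$

Since $\sum(P+Q)X=0$ and $\sum(P-Q)X=\sum(P+Q)X^2=\chi$, we have $\mathbb E_PX=\chi/2$ and $\mathbb E_PX^2\le\chi$.

Write $\sqrt R=\sqrt P+\xi$, where $\sum\xi^2\le2\eta$. Expanding the square and applying Cauchy–Schwarz gives

$$\mathbb E_RX\ge\frac\chi2-2\sqrt{2\eta\chi}-2\eta\ge\frac\chi4-10\eta,\qquad\mathbb E_RX^2\le2\chi+4\eta.$$

Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $(\mathbb E_{\nu_t}X)^2\le\mathbb E_{\nu_t}X^2$. We obtain

$$\mathbb E_R\log\frac{\nu_{t+1}(M^\circ)}{\nu_t(M^\circ)}\ge\frac1{16}\,\mathbb E_{M\sim\nu_t}\Big[\frac\chi8-\frac{41}4\eta\Big]\ge\frac{\mathbb E_{M\sim\nu_t}\Delta_{\pi_t}(M^\circ,M)-41\eta}{64}.$$

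The logarithms telescope to at most $\log|\mathcal M|$. $\blacksquare$

*Proof of Lemma 3.* Write $N=N_\nu$ and $\kappa_M(z)=D_{\rm H}(M^\circ(\cdot|z),M(\cdot|z))$. Let $m(z)$ be the least number with $\nu\{\kappa_M(z)\le m(z)\}>1/2$. By minimality, $\nu\{\kappa_M(z)\ge m(z)\}\ge1/2$.

The ball of radius $\sqrt{m(z)}$ around $M^\circ(\cdot|z)$ is a candidate in the definition of $N$. The chosen ball is no larger. The two balls intersect, since each has mass above $1/2$. Hence $\kappa_N(z)\le4m(z)$.

Fix a trajectory, and set

$$\Lambda_M=\sum_h\kappa_M(z_h),\qquad T=\sum_hm(z_h),\qquad T_M=\sum_hm(z_h)\mathbf 1\{\kappa_M(z_h)\ge m(z_h)\}.$$

Then $T_M\le\min(T,\Lambda_M)$ and $\mathbb E_\nu T_M\ge T/2$. If $T>0$, concavity gives $\min(1,T_M)\ge(T_M/T)\min(1,T)$. Therefore

$$\mathbb E_\nu\min(1,\Lambda_M)\ge\tfrac12\min(1,T)\ge\tfrac18\min(1,\Lambda_N),$$

which also holds if $T=0$. Take expectations under $P^{M^\circ}_\pi$ and apply both sides of Lemma 5. The resulting constant is $36\cdot8\cdot10=2880$. $\blacksquare$

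### B.2 Proof of Lemma 4

**Step 1: a policy for each alternative.** Fix $M$. Apply Lemma 6 in $N$ with

$$b(z,s')=\big(1-M(s'|z)/N(s'|z)\big)_+,$$

taking $b=0$ where $N(s'|z)=0$. Denote the resulting objects by $U_M$, $g_M$ and $\pi_M$. Since $P^M_\pi(\tau)\ge P^N_\pi(\tau)\prod_h(1-b(z_h,s_{h+1}))$, we have

$$\mathrm{TV}(N,M)\le U_M.\tag{4}$$

Let $G_M=\sum_hg_M(z_h)$. We have $G_M^2\le2\sum_hg_M(z_h)\sum_{i\ge h}g_M(z_i)$, so Lemma 6 gives

$$\mathbb E^N_{\pi_M}G_M=U_M,\qquad\mathbb E^N_{\pi_M}G_M^2\le2U_M.\tag{5}$$

Define $\kappa,\Lambda,\sigma$ for the pair $(N,M)$ as in Lemma 5 and (3). Because $g_M(z)\le D_{\rm TV}(N(\cdot|z),M(\cdot|z))$, we have $g_M^2\le\min(2\kappa,g_M)$. Use the first bound before $\sigma$. From $\sigma$ onward, use the second bound and Lemma 6(2). For every policy $\pi$, this gives

$$\sum_z\rho^N_\pi(z)g_M(z)^2\le3\,\mathbb E^N_\pi\min(1,\Lambda)\le30\,\Delta_\pi(N,M).\tag{6}$$

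**Step 2: averaging over alternatives.** Let $\lambda$ be a finitely supported distribution on models with coverability at most $C$. Put

$$w^2=\mathbb E_{M\sim\lambda}U_M^2,\qquad D=\max_\pi\mathbb E_{M\sim\lambda}\Delta_\pi(N,M),$$

where the maximum is over deterministic Markov policies. We claim that

$$w^2\le1444\,CH\,D.\tag{7}$$

Assume $w>0$. For independent $M,M'\sim\lambda$, we have $\mathbb E[U_M\Delta_{\pi_M}(N,M')]\le wD$. So some $M_0$ in the support of $\lambda$ satisfies

$$\mathbb E_\lambda[U_M\delta_M]\le wD,\qquad\text{where }\delta_M=\Delta_{\pi_M}(N,M_0).$$

Let $\mu_0(z)=\max_\pi\rho^{M_0}_\pi(z)$, so that $\sum_z\mu_0(z)\le CH$. Define

$$F_M=\{\tau:P^N_{\pi_M}(\tau)>4P^{M_0}_{\pi_M}(\tau)\}.$$

On $F_M$, the squared difference of the square roots of these two probabilities is at least $P^N_{\pi_M}(\tau)/4$. Hence $P^N_{\pi_M}(F_M)\le8\delta_M$. By (5) and Cauchy–Schwarz,

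$$\mathbb E^N_{\pi_M}[G_M\mathbf 1_{F_M}]\le4\sqrt{U_M\delta_M}\le U_M/2+8\delta_M.$$

Let $q_M(z)=P^N_{\pi_M}(\tau\text{ visits }z,\ \tau\notin F_M)$. Then

$$q_M\le\min(\rho^N_{\pi_M},4\mu_0),\qquad U_M\le2\sum_zq_M(z)g_M(z)+16\delta_M.\tag{8}$$

Set $\bar q=\mathbb E_\lambda[U_M^2q_M]/w^2$. It is bounded by the occupancy in $N$ of a mixture of the policies $\pi_M$. By (6) and linearity in the mixture,

$$\mathbb E_\lambda\sum_z\bar q(z)g_M(z)^2\le30D.$$

Also, $q_M\le4\mu_0$ gives

$$\mathbb E_\lambda\sum_{z:\bar q(z)>0}\frac{U_M^2q_M(z)^2}{\bar q(z)}\le4w^2\sum_z\mu_0(z)\le4CHw^2.$$

Where $\bar q(z)=0$, we have $U_Mq_M(z)=0$ on the support of $\lambda$. Multiply the second inequality of (8) by $U_M$, average over $\lambda$, and apply Cauchy–Schwarz over $(M,z)$. The result is

$$w^2\le2\sqrt{4CHw^2\cdot30D}+16wD.$$

Since $D\le1\le CH$, this gives $w\le38\sqrt{CHD}$, which is (7).

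**Step 3: one policy for all alternatives.** The payoff $1444\,CH\,\Delta_{\bar\pi}(N,M)-U_M^2$ is affine in the mixture $\bar\pi$, which ranges over a finite-dimensional simplex. By (7) and von Neumann's minimax theorem, for every finite set of alternatives some mixture has nonnegative payoff against all of them. By compactness of the simplex, one mixture works for all alternatives. Inequality (4) completes the proof. $\blacksquare$

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $M^\circ$ minimize $\eta$ over $\mathcal M$. Lemma 4, the triangle inequality and Lemma 3 give

$$\mathrm{TV}(N_t,M^*)^2\le1444\,CH\Big(5760\,\mathbb E_{M\sim\nu_t}\Delta_{\pi_t}(M^\circ,M)+2\eta(M^\circ)\Big).$$

Average over $t$, and apply Lemma 2 and Jensen's inequality. This proves the first claim.

Returns lie in $[0,H]$. So every evaluation error is at most $H\cdot\mathrm{TV}(\hat M,M^*)$, and the suboptimality of $\hat\pi$ is at most twice that. Lemma 1 gives the remaining claims. $\blacksquare$

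*Proof of Corollary 1.* Fix a model $M$, and define $\kappa,\Lambda,\sigma$ for the pair $(M^*,M)$. Apply Lemma 6 in $M^*$ with $b(z,s')=1-e^{-\kappa(z)}$, so that $g\le\kappa$. Coverage, splitting the sum at $\sigma$, and Lemma 5 give

$$U\le C\,\mathbb E^{M^*}_{\pi_D}\sum_hg(z_h)\le2C\,\mathbb E^{M^*}_{\pi_D}\min(1,\Lambda)\le20C\,\Delta_{\pi_D}(M^*,M).$$

Since $\min(1,\Lambda)\le2(1-e^{-\Lambda})$, Lemma 5 also gives $\Delta_\pi(M^*,M)\le72U$ for every $\pi$. Thus $\mathrm{TV}(M,M^*)^2\le2880\,C\,\Delta_{\pi_D}(M^*,M)$. Apply this to $\hat M$, and use the triangle inequality, Lemma 2, and Lemma 1 with $k=H$. $\blacksquare$

## Appendix C. Analysis of the Lower Bound

### C.1 Construction

Put $\ell=L+2$, $J=\lfloor H/(2\ell)\rfloor$ and $K=\lfloor d/L\rfloor$. Since $L\ge4$, we have $J\ge H/(6L)$ and $K\ge d/(2L)$. For $\alpha\in(0,1/J]$, to be chosen later, put

$$B=\Big\lfloor\frac{C-6}{4\alpha}\Big\rfloor\ge\frac C{20\alpha}.$$

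We also use a small rational $\varphi\in(0,1/(8L)]$ and a large integer $W$ such that $\varphi W$ is an integer. The actions are $0$ and $1$. Every state carries its layer index.

**The null environment.** An episode starts at a uniformly random *hub* $v\in[K]$. The first $J\ell\le H/2$ transitions form $J$ blocks of length $\ell$. At the first transition of a block, a hub moves to a lock entrance with probability $\alpha$, regardless of the action. In all other cases it stays put.

The entrance has depth $0$. It records $v$ and the hash value $y=1$. A lock state of depth $i\in[L]$ is a tuple $(v,x_1,\dots,x_i,y,w)$. From depth $i-1$, action $a$ triggers a *hashing step*:

1. Draw a uniformly random function $x_i:[B]\times\{0,1\}\to[B]$.
2. Replace $y$ by $x_i(y,a)$.
3. Draw a uniformly random *tag* $w\in[W]$.

From depth $L$, the process moves to the absorbing state *lose*. There is also an absorbing state *win*. The reward is $1$ at *win* in steps $J\ell+1,\dots,H$, and $0$ everywhere else.

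**The model class.** A secret $\theta$ assigns a word $\theta^v\in\{0,1\}^L$ to each hub. For a lock state, define $y^\theta_0=1$ and $y^\theta_i=x_i(y^\theta_{i-1},\theta^v_i)$. A state of depth $i$ is *on track* if $y=y^\theta_i$.

The $i$-th hashing step is *legitimate* if it starts on track and uses action $\theta^v_i$. It is a *collision* if it is not legitimate but its new hash value equals $y^\theta_i$. A non-legitimate step is a collision with probability exactly $1/B$, since $x_i$ is drawn after the action.

The model $M_\theta$ differs from the null environment in two ways. A collision leads immediately to *lose*, and an on-track state of depth $L$ leads to *win*. Let $\mathcal M=\{M_\theta\}$, so $|\mathcal M|\le2^{KL}\le2^d$.

**The concealing environments.** Let $\Phi\subset[W]$ have size $\varphi W$. Call an on-track state *marked* if its tag lies in $\Phi$. The entrance is unmarked.

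The environment $E_{\theta,\Phi}$ also differs from the null environment in two ways. After a collision, or after a legitimate step from a marked state, the new tag is uniform on $\Phi$. An unmarked on-track state of depth $L$ leads to *win*.

In $E_{\theta,\Phi}$, an unmarked on-track state of positive depth is reached only by a legitimate step from an unmarked on-track state. So in both $M_\theta$ and $E_{\theta,\Phi}$, winning requires playing exactly $\theta^v$. Given entry into a lock, playing $\theta^v$ wins with probability at least $1-L\varphi\ge7/8$.

### C.2 Coverability and Model-bias

**Lemma 7.** *In $M_\theta$ and $E_{\theta,\Phi}$, every layer satisfies $\sum_z\max_\pi\rho_\pi(z)\le C$. If $M^*=E_{\theta,\Phi}$, then*

$$\epsilon_k(M_\theta)\le\frac{60kL\alpha^2}C+L\varphi,\qquad\sup_\pi|V^{M_\theta}_\pi-V^{M^*}_\pi|\le HL\varphi.$$

*Proof.* At most one lock depth is reachable in each layer. Under any policy, a state $(v,x,y,w)$ of positive depth is reached with probability at most

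$$\frac\alpha K\,\Pr(x)\Big(\frac1W+\frac{\mathbf 1\{w\in\Phi\}}{|\Phi|}\Big).$$

Here $\Pr(x)$ is the uniform probability of the recorded functions, and the second term is unnecessary for $M_\theta$. These bounds sum to $2\alpha B$. At depth $0$, the sum is at most $\alpha$. The hubs together contribute at most $1$, as does each absorbing state. With two actions, the total is at most $4\alpha B+6\le C$.

Next, couple runs of one policy in $M_\theta$ and $E_{\theta,\Phi}$. They agree until there is a collision or a legitimate step draws a tag in $\Phi$. The latter happens first with probability at most $L\varphi$. After a collision, both runs have return zero. This proves the value bound.

Now let the policy be Markov. After a collision in block $j$, both runs are at *lose* at the end of that block. They can be coupled identically from there on. So the collision affects only segments containing a transition of block $j$.

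A given block contains a collision with probability at most $\alpha L/B$, and a segment meets at most $k/\ell+2$ blocks. Every segment therefore has total variation error at most

$$\Big(\frac k\ell+2\Big)\frac{\alpha L}B+L\varphi\le\frac{3kL\alpha}B+L\varphi\le\frac{60kL\alpha^2}C+L\varphi.$$

Finally, $D_{\rm JS}\le D_{\rm TV}$. $\blacksquare$

### C.3 Proof of Theorem 2

Draw $\theta$ uniformly. After the $n$ training episodes, run $\hat\pi$ for one test episode. This episode enters a lock with probability

$$p=1-(1-\alpha)^J\ge\alpha J/2.$$

Entry is determined by coins independent of everything else, and we condition on it below.

In each of two cases, we show that the test episode wins with conditional probability at most $3/8$. The policy that plays $\theta^v$ wins with conditional probability at least $7/8$. The value gap, averaged over instances, is then at least

$$(H-J\ell)\,p/2\ge H\alpha J/8.\tag{9}$$

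**Case 1: the model-bias term.** Suppose $\epsilon>0$, and take

$$\alpha=\min\Big\{\frac1J,\sqrt{\frac{C\epsilon}{120kL}}\Big\},\qquad\varphi\le\frac\epsilon{2L}.$$

Let $M^*=E_{\theta,\Phi}$, with $\Phi$ uniformly random and independent of $\theta$. By Lemma 7, every such instance meets the constraints of the theorem.

Let $F$ be the event that one of the $n+1$ episodes enters a lock and plays the secret word of its hub. In the null environment, the transcript is independent of $\theta$, and each episode plays at most one word. There, $\Pr(F)\le(n+1)2^{-L}\le1/8$.

Let $E'$ be $E_{\theta,\Phi}$ with every lock exit redirected to *lose*. The two environments can be coupled until the first win, which requires $F$. It therefore suffices to show that, for each $\theta$, the transcript in $E'$ is within total variation $1/4$ of the null transcript. Only the tags can distinguish them.

Write $\Phi=\psi([\varphi W])$ for a uniformly random permutation $\psi$ of $[W]$. Generate each tag as $\psi(\tilde w)$, where $\tilde w$ is uniform on $[\varphi W]$ or on $[W]$, as required. Whether a tag lies in $\Phi$ is determined by $\tilde w$ alone. Reveal each value of $\psi$ only when it is needed.

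At most $T=(n+1)L$ tags are drawn. A draw repeats an earlier $\tilde w$ with probability at most $T/(\varphi W)$. Otherwise, its tag is uniform among the tags not yet seen. Given the entire past, each tag is thus within total variation $2T/(\varphi W)$ of uniform. The transcripts are within $2T^2/(\varphi W)$, which is at most $1/4$ for large $W$.

The test episode therefore wins with conditional probability at most $3/8$. By (9) and $J\ge H/(6L)$, some instance has value gap at least

$$c\min\big\{H,\ L^{-3/2}H^2\sqrt{C\epsilon/k}\big\}.$$

**Case 2: the statistical term.** Let $M^*=M_\theta$, so the bias is zero. Take

$$\alpha=\min\Big\{\frac1J,\sqrt{\frac{KC}{80nJL}}\Big\}.$$

Condition also on the hub $v$ of the test episode and on the secrets of all other hubs. Compare $M_\theta$ with the environment that is null at hub $v$ and equals $M_\theta$ at the other hubs. The comparison transcript is independent of $\theta^v$. So it contains a play of $\theta^v$ at hub $v$ with probability at most $1/8$.

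Couple the two transcripts. They agree until such a play occurs or there is a collision at hub $v$. The training episodes contain such a collision with probability at most

$$\frac nK\cdot\frac{J\alpha L}B\le\frac{20nJL\alpha^2}{KC}\le\frac14.$$

A winning test episode plays $\theta^v$ and contains no collision. Hence a win implies either a training collision at hub $v$ or a play of $\theta^v$ in the comparison transcript. Its conditional probability is at most $3/8$.

By (9), $J\ge H/(6L)$ and $K\ge d/(2L)$, some instance has value gap at least

$$c\min\big\{H,\ L^{-3/2}H^{3/2}\sqrt{Cd/n}\big\}.$$

Choose the case with the larger bound. This choice does not depend on the learner, and the larger of two terms is at least half their sum. $\blacksquare$
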